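# The Most Favourable Copula for Online Regularized Learning in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for online regularized learning along a mixing Markov chain treat dependence as a cost. We ask how much it can help. We fix the stationary distribution and minimize the mean square error over all chains whose transition density is at least $b$, the usual condition for a copula-based chain to be exponentially $\phi$-mixing. For every kernel we reduce this minimum to a coupling problem, uniformly in $b$ and in the time $t$. We then determine its order for Sobolev kernels of smoothness $s$ in dimension $d$ and step sizes of order $t^{-\theta}$. With $u=b+t^{-\theta}$, the best chain multiplies the i.i.d. error by $u^{2s/d-1}$, $u\log(e+1/u)$ or $u$, according as $s<d$, $s=d$ or $s>d$. The labels need only be bounded, apart from a mild assumption when $s=d$. On the unit interval, with $s\le1$ and noise-free labels, an explicit copula attains the optimal order.

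## 1. Introduction

The online regularized learning algorithm in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ is the recursion

$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad \gamma_t=\frac1{(\lambda+C_K^2)t^\theta}.\tag{1}$$

Here $f_1\in\mathcal H_K$, $\lambda>0$ and $\theta\in(0,1)$ are fixed, and $C_K^2=\sup_xK(x,x)$. The samples $z_t=(x_t,y_t)$ form a strictly stationary Markov chain with stationary distribution $\rho$. The iterates approximate the minimizer $f_{\lambda,\mu}$ of the regularized risk.

For independent samples and $\theta>1/2$, Smale and Yao [21] bounded the squared error by a multiple of $t^{-\theta}$. Roy and Saminger-Platz [19, Theorem 4.3] extended this to chains with $\phi_t\le Dr^t$, at the price of a factor $1+4Dr/(1-r)$. Their example is a chain generated by a copula with density at least $b>0$. For such a chain the factor is of order $1/b$, whichever copula is used.

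The target $f_{\lambda,\mu}$ depends on $\rho$ alone, so the copula can be changed without changing the learning problem. This suggests a question.

> Among all copulas with density at least $b$, which make the error of (1) smallest, and how small is it?

Our findings are as follows. For every kernel, the smallest error is determined up to constants by how small the partial sums of about $1/(b+t^{-\theta})$ coupled gradients can be made (Theorem 4.1). For Sobolev kernels we find its exact order (Theorem 4.3). Three consequences are worth stating here.

- For smooth kernels, the best copula gains the same factor that the worst copula loses.
- The gain grows with the smoothness $s$ until $s=d$, where a logarithm appears. Further smoothness brings nothing.
- At $b=0$ we obtain the best mean square rate of (1) over all stationary chains. It is $t^{-2\theta s/d}$, $t^{-2\theta}\log t$ or $t^{-2\theta}$.

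The lower bounds of Duchi et al. [7], Bresler et al. [3] and Sarkar et al. [20] for Markovian gradient methods concern the worst chain in a class. Ours hold for every chain in the class. That some chains beat others is known: Hu, Doshi and Eun [10] ordered input sequences on finite state spaces by the limiting covariance of the iterates. Vialaret and Maire [22] observed that variance reduction can slow the convergence of a chain. Without a mixing constraint, Laruelle and Pagès [13] accelerated stochastic approximation with low-discrepancy inputs, and Lu, Guo and De Sa [15] did so by reordering a finite sample. To our knowledge, the minimum under a density constraint has not been studied.

Our upper bounds use halving by random signs, as in [2, 8, 9], with the signs of Kulkarni, Reis and Rothvoss [12]. The closest bound we know for general distributions is that of Carrell et al. [4], which uses only eigenvalues and holds with high probability. With Sobolev eigenvalue decay it gives order $n^{2d/(2s+d)}$ for the squared norm of a balanced sum of $n$ terms. We obtain the sharp mean square orders $n^{2-2s/d}$, $\log n$ and $1$, for all partial sums and with prescribed marginals. At $s=d$ direct halving gives $\log^2n$, and we remove the extra logarithm by balancing the increments of a martingale one at a time. Our lower bound combines Bakhvalov's bump functions [1] with Roth's summation over scales [18]. The saturation for $s>d$ parallels a known limitation of extensible quadrature rules [17].

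Sections 2 and 3 fix the setting, and Section 4 states the main results. Section 5 proves general results in Hilbert spaces, from which the main theorems are derived in Sections 6 and 7. Section 8 gives the explicit copula.

## 2. The measures of dependence

Let $P$ be a transition kernel on $Z$ that preserves $\rho$. The mixing coefficients of the stationary chain are

$$\beta_t=\int\|P^t(z,\cdot)-\rho\|_{TV}\,d\rho(z),\qquad \phi_t=\operatorname*{ess\,sup}_z\|P^t(z,\cdot)-\rho\|_{TV}.$$

**Definition 2.1.** For $b\in[0,1]$, let $\mathcal P_b$ be the set of $\rho$-preserving kernels with $P(z,\cdot)\ge b\rho$ for almost every $z$.

Write $\Pi(z,\cdot)=\rho$. The members of $\mathcal P_b$ are exactly the kernels

$$P=b\Pi+(1-b)Q,\qquad Q\text{ any $\rho$-preserving kernel}.\tag{2}$$

Since $P^t-\Pi=(1-b)^t(Q^t-\Pi)$, they satisfy $\beta_t\le\phi_t\le(1-b)^t$. The class $\mathcal P_1$ contains only independent sampling, and $\mathcal P_0$ contains every stationary chain.

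### 2.1. Example

Let $x_t$ be uniform on $[0,1]$ and $y_t=f(x_t)$. Stationary chains then correspond to bivariate copulas [6]. The class $\mathcal P_b$ corresponds to copulas whose absolutely continuous part has density at least $b$. This is the condition of Longla and Peligrad [14] used in [19, Section 9].

## 3. Overview of the online learning algorithm in RKHS

Let $X\subset\mathbb R^d$ be compact, $Z=X\times[-M,M]$, and $K$ a Mercer kernel on $X$. Let $\mu$ be the marginal of $\rho$ on $X$, and put $f_\rho(x)=\mathbb E[y\mid x]$. The function $f_{\lambda,\mu}$ minimizes $\int V_z(f)\,d\rho(z)$ over $\mathcal H_K$, where $V_z(f)=\frac12\big((f(x)-y)^2+\lambda\|f\|_K^2\big)$. The gradient noise at the minimizer is

$$\xi(z)=\nabla V_z(f_{\lambda,\mu})=(f_{\lambda,\mu}(x)-y)K_x+\lambda f_{\lambda,\mu}.$$

It is continuous and has mean zero. With $R=f_\rho-f_{\lambda,\mu}$, the latter property says that $\lambda\langle f_{\lambda,\mu},h\rangle_K=\int Rh\,d\mu$ for all $h\in\mathcal H_K$. Hence

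$$\langle\xi(z),h\rangle_K=\int Rh\,d\mu-(y-f_{\lambda,\mu}(x))h(x).\tag{3}$$

We put $\sigma^2=\int\|\xi\|_K^2\,d\rho$ and $\alpha=\lambda/(\lambda+C_K^2)$.

## 4. The algorithm along the most favourable Markov chain

The quantity of interest is

$$\mathcal E(t,b)=\inf_{P\in\mathcal P_b}\mathbb E\|f_t-f_{\lambda,\mu}\|_K^2.$$

We compare it with

$$\Delta_n=\inf\ \max_{m\le n}\ \mathbb E\Big\|\sum_{i=1}^m\xi(Z_i)\Big\|^2,\tag{4}$$

where the infimum is over all joint laws of $(Z_1,\dots,Z_n)$ with every marginal equal to $\rho$. Given $t$ and $b$, set

$$p=1-(1-b)(1-\alpha t^{-\theta}),\qquad n=\max\{1,\lfloor 1/(2p)\rfloor\}.\tag{5}$$

The constants $c$, $C$ and those implicit in $\asymp$ may depend on $K,\rho,\lambda,\theta,f_1$. They never depend on $t$, $b$ or the chain. Thus $p\asymp b+t^{-\theta}$, and $1/(4p)\le n\le1/p$.

**Theorem 4.1.** *Let $\rho$ have no atoms and let $\sigma>0$. There is $t_0$ such that, for all $t\ge t_0$ and $b\in[0,1]$,*

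$$\frac{\alpha^2}{48}\cdot\frac{\gamma_t}{\lambda}\,p\,\Delta_n\ \le\ \mathcal E(t,b)\ \le\ \frac{300}{\alpha^2}\cdot\frac{\gamma_t}{\lambda}\,p\,\Delta_n .$$

*The upper bound remains true if $Q$ in (2) is required to be deterministic.*

The following assumption is used only when $s=d$. It covers additive noise and noise-free labels with a Hölder regression function, as well as every classification problem.

**Assumption 4.2.** Under $\rho$ we have $y=h_0(x)+\varepsilon$, where $h_0$ is Hölder continuous and $\varepsilon$ either is independent of $x$ or takes finitely many values.

**Theorem 4.3.** *Let $X=[0,1]^d$, and let $\mathcal H_K$ be the Sobolev space $H^s(X)$, $s>d/2$, with an equivalent norm. Let $\mu$ be absolutely continuous and $f_\rho\ne0$ in $L^2(\mu)$. If $s=d$, let Assumption 4.2 hold. Then, for all $t\ge t_0$ and $b\in[0,1]$,*

$$\mathcal E(t,b)\asymp t^{-\theta}\,\Psi(b+t^{-\theta}),\qquad
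\Psi(u)=\begin{cases}u^{2s/d-1},& s<d,\\ u\log(e+1/u),&s=d,\\ u,&s>d.\end{cases}$$

*If $s=d$ and Assumption 4.2 is dropped, the lower bound still holds, and the upper bound holds with the logarithm squared.*

The proofs, including those of the following remarks, are in Sections 6 and 7.

**Remark 1.** The largest error over $\mathcal P_b$ is of order $t^{-\theta}/u$, where $u=b+t^{-\theta}$. For $s>d$, the best chain, independent sampling and the worst chain therefore give $ut^{-\theta}$, $t^{-\theta}$ and $t^{-\theta}/u$.

**Remark 2.** For every Mercer kernel, $\Delta_n=o(n)$. In the setting of Theorem 4.1, exponentially $\phi$-mixing chains can thus beat independent sampling by an arbitrarily large factor. If $X=[0,1]^d$ and $\mathcal H_K$ embeds continuously in $H^s(X)$ for some $s>d$, then $\mathcal E(t,b)\asymp t^{-\theta}(b+t^{-\theta})$. This applies to the Gaussian kernel.

**Remark 3.** For each $b>0$, a single chain attains the order in Theorem 4.3 for all $t\ge\max\{t_0,b^{-1/\theta}\}$. It is built from $\rho$. The copula of Section 8 depends on neither the target nor $t$.

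## 5. Stationary Markov chain gradient descent in Hilbert spaces

Let $W$ be a separable Hilbert space, fix $w_1,w^\star\in W$, and consider

$$w_{t+1}=w_t-\gamma_t\big(A(z_t)(w_t-w^\star)+\xi(z_t)\big),\qquad\gamma_t=\frac1{\eta t^\theta}.$$

**Assumption 5.1.** The map $\xi:Z\to W$ is continuous, $\int\xi\,d\rho=0$, and $\sigma^2=\int\|\xi\|^2d\rho>0$.

**Assumption 5.2.** The operators $A(z)$ are symmetric and continuous in $z$, and $\kappa I\le A(z)\le\eta I$ with $\kappa>0$. We put $\alpha=\kappa/\eta$.

We keep the notation (4) and (5), and write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Let $S_m$ be the sum of the first $m$ values of $\xi$ along a stationary chain with kernel $Q$. Let $N$ be independent of that chain, with $\mathbb P(N=m)=p(1-p)^{m-1}$ for $m\ge1$. Define

$$G_p(Q)=\mathbb E\|S_N\|^2 .$$

### 5.1. The error along a given chain

Comparing a stochastic approximation with a weighted average of its noise is classical; see [5]. We need a two-sided comparison at each time, uniform over chains.

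**Theorem 5.3.** *There is $t_0$, independent of $b$ and $Q$, such that along the chain (2), for all $t\ge t_0$,*

$$\frac{\alpha^2}8\cdot\frac{\gamma_t}\kappa\,p\,G_p(Q)\le\mathbb E\|w_t-w^\star\|^2\le\frac4{\alpha^2}\cdot\frac{\gamma_t}\kappa\,p\,G_p(Q).$$

*Proof.* Extend the chain to a stationary sequence indexed by $\mathbb Z$. Write $A_i=A(z_i)$, $\xi_i=\xi(z_i)$ and $e_i=w_i-w^\star$. Fix $t$, and put $\gamma=\gamma_t$ and $q=1-\kappa\gamma=1-\alpha t^{-\theta}$.

*Step 1: constant steps.* Since $\|I-\gamma A_i\|\le q<1$, the recursions

$$\bar e_{i+1}=(I-\gamma A_i)\bar e_i-\gamma\xi_i,\qquad u_{i+1}=qu_i-\gamma\xi_i$$

have bounded, jointly stationary solutions. Their difference $D_i=\bar e_i-u_i$ satisfies

$$D_{i+1}=qD_i-\gamma(A_i-\kappa I)\bar e_i=(I-\gamma A_i)D_i-\gamma(A_i-\kappa I)u_i .$$

By stationarity, $\kappa\|D_0\|_2\le(\eta-\kappa)\min\{\|\bar e_0\|_2,\|u_0\|_2\}$. Hence

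$$\alpha\|u_0\|_2\le\|\bar e_0\|_2\le\alpha^{-1}\|u_0\|_2.\tag{6}$$

*Step 2: decreasing steps.* Put $a_i=(t/i)^\theta$ and $\delta_i=e_i-a_i\bar e_i$. Because $a_i\gamma=\gamma_i$, the noise cancels:

$$\delta_{i+1}=(I-\gamma_iA_i)\delta_i-\gamma_i(a_i-1)A_i\bar e_i+(a_i-a_{i+1})\bar e_{i+1}.$$

For $i\le t$ we have $\|I-\gamma_iA_i\|\le q$. Therefore $\|e_t-\bar e_t\|_2\le q^{t-1}\|e_1\|+r_t\|\bar e_0\|_2$, where

$$r_t=q^{t-1}t^\theta+\sum_{i<t}q^{t-1-i}\big(i^{-\theta}(a_i-1)+a_i-a_{i+1}\big).$$

The first term and the terms with $i<t/2$ have a sum tending to zero, since $q^{t/2}\le\exp(-\alpha t^{1-\theta}/2)$. For $i\ge t/2$ we have $a_i-1\le2(t-i)/t$ and $a_i-a_{i+1}\le4/t$. These terms sum to at most

$$4t^{-1-\theta}(1-q)^{-2}+4t^{-1}(1-q)^{-1}\le8\alpha^{-2}t^{\theta-1}.$$

Thus $r_t\to0$. The recursion for $u_i$ gives $\|u_0\|_2\ge\gamma\sigma/2$, so $q^{t-1}\|e_1\|/\|u_0\|_2\to0$ uniformly over chains. With (6), there is a common $t_0$ beyond which

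$$\tfrac\alpha2\|u_0\|_2\le\|e_t\|_2\le\tfrac2\alpha\|u_0\|_2.$$

*Step 3: the value of $\|u_0\|_2$.* Let $c_k=\int\langle\xi,Q^{|k|}\xi\rangle d\rho$. By (2), $\mathbb E\langle\xi_0,\xi_k\rangle=(1-b)^{|k|}c_k$. Since $u_0=-\gamma\sum_{j\ge0}q^j\xi_{-1-j}$,

$$\|u_0\|_2^2=\frac{\gamma^2}{1-q^2}\sum_{k\in\mathbb Z}(1-p)^{|k|}c_k .$$

Also $\mathbb E\|S_m\|^2=\sum_k(m-|k|)_+c_k$ and $\mathbb E(N-|k|)_+=(1-p)^{|k|}/p$. Hence $\|u_0\|_2^2=\gamma\,p\,G_p(Q)/(\kappa(1+q))$, and the theorem follows. ∎

### 5.2. The best chain

**Lemma 5.4.** *(a) For every $Q$, every continuous seminorm $|\cdot|$ on $W$ and every $m\le n$, we have $\mathbb E|S_m|^2\le6\,\mathbb E|S_N|^2$.*

*(b) If $\rho$ has no atoms, then $\Delta_n/6\le\inf_QG_p(Q)\le75\Delta_n$. Deterministic kernels suffice for the upper bound.*

*Proof.* (a) If $p>1/2$, then $m=1$ and $\mathbb P(N=1)>1/2$, which suffices. Otherwise $(1-p)^m\ge1/2$. Then $\mathbb P(N+m=k)\le2\,\mathbb P(N=k)$ for every $k$, so $\mathbb E|S_{N+m}|^2\le2\,\mathbb E|S_N|^2$. The claim follows because $S_{N+m}-S_N$ has the law of $S_m$.

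(b) The lower bound follows from (a). For the upper bound, take a joint law in (4) for which the maximum equals $\Delta$. Equip $\Omega=Z^n\times(\mathbb Z/n\mathbb Z)$ with this law and an independent uniform index. Let $T$ increase the index by one, and let $F:\Omega\to Z$ read the indexed coordinate. Then $T$ preserves the measure and $F$ has law $\rho$.

Given the initial index, the sum of $m$ consecutive values of $\xi\circ F$ along $T$ consists of at most $m/n+1$ copies of the full sum in (4), plus a difference of two partial sums. Its $L^2$ norm is therefore at most $(m/n+3)\sqrt\Delta$. Since $\|N\|_2\le\sqrt2/p\le4\sqrt2\,n$, the sum of $N$ values has mean square at most $(4\sqrt2+3)^2\Delta\le75\Delta$.

We now move this system to $Z$, as in the approximation of copulas by shuffles [16]. Partition $Z$ into finitely many Borel sets on which $\xi$ oscillates by at most $\epsilon$. Neither $\Omega$ nor $Z$ has atoms. By the isomorphism theorem [11, Theorem 17.41], there is a measure isomorphism $\iota:\Omega\to Z$ that carries $F^{-1}(B)$ onto $B$ for each set $B$ of the partition, modulo null sets.

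Let $Q$ be the deterministic kernel of $\iota T\iota^{-1}$. Since $\|\xi\circ\iota-\xi\circ F\|\le\epsilon$, we get $G_p(Q)^{1/2}\le(75\Delta)^{1/2}+\epsilon\|N\|_2$. Let $\epsilon\to0$ and $\Delta\downarrow\Delta_n$. ∎

### 5.3. Couplings with small partial sums

In this subsection $n\ge1$ is arbitrary. We recall the following result.

**Theorem 5.5** ([12, Theorem 1]). *For any $v_1,\dots,v_m$ in the unit ball of a Euclidean space, there are random signs $\chi_1,\dots,\chi_m$ such that, for all $k\le m$ and all unit vectors $w$,*

$$\mathbb E\exp\Big(\tfrac1{100}\Big\langle\sum_{l\le k}\chi_lv_l,w\Big\rangle^2\Big)\le2 .$$

In particular, these inner products have second moment at most $100$. After multiplying all signs by one independent fair sign, we may assume $\mathbb E\chi_l=0$.

For a bounded set $E\subset W$, define

$$B_n(E)=\inf\Big\{\Big(\sum_{i<L}\omega_i\sqrt{\dim U_{i+1}}\Big)^2+n\,\omega_L^2\Big\}.$$

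The infimum is over chains $\{0\}=U_0\subseteq\dots\subseteq U_L$ of finite-dimensional subspaces and numbers $\omega_i\ge\sup_{v\in E}\operatorname{dist}(v,U_i)$.

**Lemma 5.6.** *Let $\nu_1,\dots,\nu_n$ be laws on a finite set, and let $v$ map this set into $E$. There is a coupling $Y_i\sim\nu_i$ such that*

$$\mathbb E\Big\|\sum_{i\le m}\big(v(Y_i)-\mathbb Ev(Y_i)\big)\Big\|^2\le400\,B_n(E)\qquad\text{for all }m\le n.$$

*Proof.* The couplings form a compact set. It therefore suffices to prove the bound, up to an arbitrarily small error, for a fixed strictly increasing chain with all $\omega_i>0$. Put $m_i=\dim U_{i+1}$ and $\Gamma=\sum_{i<L}\omega_i\sqrt{m_i}$.

*Step 1: signs.* Let $u_1,u_2,\dots$ be a finite list in $E-E$. Let $\pi_i$ be the orthogonal projection onto $U_{i+1}\ominus U_i$ for $i<L$, and onto $U_L^\perp$ for $i=L$. Then $\|\pi_iu_l\|\le2\omega_i$. Set

$$\Lambda=\sum_{i<L}\ell_i\pi_i,\qquad \ell_i^2=\frac{\sqrt{m_i}}{4\omega_i\Gamma},$$

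so that $\|\Lambda u_l\|\le1$. Apply Theorem 5.5 to the vectors $(\Lambda u_l,\mathbf e_l)/\sqrt2$, where the $\mathbf e_l$ are orthonormal in an auxiliary space. Write $H_k=\sum_{l\le k}\chi_lu_l$.

The first component gives, for $i<L$,

$$\mathbb E\|\pi_iH_k\|^2\le200\,m_i/\ell_i^2=800\,\Gamma\omega_i\sqrt{m_i}.$$

The second gives $\mathbb E(\sum_{l\le k}a_l\chi_l)^2\le200\sum_{l\le k}a_l^2$ for real $a_l$. Applied to each coordinate of $\pi_LH_k$, this yields $\mathbb E\|\pi_LH_k\|^2\le800k\omega_L^2$. Hence

$$\mathbb E\|H_k\|^2\le800(\Gamma^2+k\omega_L^2).\tag{7}$$

*Step 2: halving.* For each $i$, independently draw a pool of $2^r$ independent candidates from $\nu_i$. When the pools have size $2^j$, pair the candidates within each pool, and list the pairs in increasing order of $i$. Apply Step 1 to the differences of $v$ over these pairs. Keep the first or the second member of each pair according to its sign. After $r$ rounds one candidate $Y_i$ remains in each pool.

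The signs have conditional mean zero, so the empirical law of each pool is a martingale over the rounds. Thus $Y_i\sim\nu_i$.

Consider the sum, over $i\le m$, of the average of $v$ on pool $i$. In the round with pool size $2^j$ it changes by $2^{-j}H_{2^{j-1}m}$. These changes are orthogonal. By (7), their total mean square is at most

$$800\sum_{j\ge1}4^{-j}(\Gamma^2+2^{j-1}n\omega_L^2)\le400(\Gamma^2+n\omega_L^2).$$

The variance of the initial sum tends to zero as $r\to\infty$. ∎

The lemma can be applied afresh to each increment of a martingale.

**Proposition 5.7.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$ be finite $\sigma$-fields of Borel sets in $Z$. Put $\zeta_j=\mathbb E_\rho[\xi\mid\mathcal F_j]$ and $\zeta_{-1}=0$. Let $E_j$ be the set of values of $\zeta_j-\zeta_{j-1}$ on atoms of positive measure. Then*

$$\Delta_n\le400\sum_{j=0}^JB_n(E_j)+n\,\|\xi-\zeta_J\|_2^2 .$$

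*In particular, $\Delta_n\le400\,B_n(\xi(Z))$.*

*Proof.* Let $\mathcal F_{-1}$ be trivial. We choose $Z_1,\dots,Z_n$ in stages. Suppose their atoms $a_1,\dots,a_n$ in $\mathcal F_{j-1}$ have been chosen. Choose their atoms in $\mathcal F_j$ by Lemma 5.6, with $\nu_i=\rho(\cdot\mid a_i)$ and $v=\zeta_j-\zeta_{j-1}$. After stage $J$, draw the $Z_i$ independently from $\rho$ conditioned on their atoms. Each $Z_i$ then has law $\rho$.

Decompose $\xi=\sum_j(\zeta_j-\zeta_{j-1})+(\xi-\zeta_J)$ in the sum $\sum_{i\le m}\xi(Z_i)$. The contribution of each stage has conditional mean zero given all earlier stages. The mean squares therefore add, which gives the first bound.

For the second, take $J=0$ and let the mesh of $\mathcal F_0$ tend to zero. The set $E_0$ lies in the closed convex hull of $\xi(Z)$, so $B_n(E_0)\le B_n(\xi(Z))$. ∎

## 6. Proofs of Theorems 4.1 and 4.3

*Proof of Theorem 4.1.* Take $W=\mathcal H_K$, $w^\star=f_{\lambda,\mu}$ and $A(z)f=f(x)K_x+\lambda f$. Assumptions 5.1 and 5.2 hold with $\kappa=\lambda$ and $\eta=\lambda+C_K^2$. Combine Theorem 5.3 with Lemma 5.4(b). ∎

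We turn to Theorem 4.3. Let $\Phi(n)$ be $n^{2-2s/d}$, $\log(2n)$ or $1$, according as $s<d$, $s=d$ or $s>d$. By (5), $p\,\Phi(n)\asymp\Psi(b+t^{-\theta})$. In view of Theorem 5.3 and Lemma 5.4(b), it suffices to prove

$$\sigma>0,\qquad G_p(Q)\ge c\,\Phi(n)\ \text{ for every }Q,\qquad\Delta_n\le C\,\Phi(n).$$

### 6.1. The lower bound

Fix $\psi\in C_c^\infty((0,1)^d)$ with integral one. Let $\mathcal D_j$ be the partition of $X$ into dyadic cubes of side $2^{-j}$. For $I\in\mathcal D_j$ with lower corner $x_I$, put $\psi_I(x)=\psi(2^j(x-x_I))$. Define the seminorms

$$|u|_j^2=2^{j(d-2s)}\sum_{I\in\mathcal D_j}\langle u,\psi_I\rangle_K^2 .$$

We first show that

$$\sum_{j\ge0}|u|_j^2\le C\|u\|_K^2.\tag{8}$$

For finitely many real coefficients $c_I$, put $g_j=2^{j(d/2-s)}\sum_{I\in\mathcal D_j}c_I\psi_I$ and $a_j^2=\sum_{I\in\mathcal D_j}c_I^2$. The supports at one level are disjoint, so $\|g_j\|_{H^l(\mathbb R^d)}\le C_l2^{j(l-s)}a_j$ for integers $l\ge0$. By interpolation this holds for all real $l\ge0$. For $i\le j$ we obtain

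$$|\langle g_i,g_j\rangle_{H^s(\mathbb R^d)}|\le\|g_i\|_{H^{2s}}\|g_j\|_{L^2}\le C2^{-s(j-i)}a_ia_j .$$

Thus $\|\sum_jg_j\|_K^2\le C\sum_ja_j^2$, and (8) follows by duality.

The integrable function $\varrho=R\,d\mu/dx$ is not zero. Otherwise the identity preceding (3) would give $f_{\lambda,\mu}=0$, and then $f_\rho=R=0$ in $L^2(\mu)$. Choose $c_0>0$ such that $\{|\varrho|>c_0\}$ has Lebesgue measure greater than $2c_0$. By Lebesgue's differentiation theorem and Fatou's lemma, there is $j_0$ such that, for $j\ge j_0$, at least $2c_02^{jd}$ cubes $I\in\mathcal D_j$ satisfy

$$\Big|\int R\psi_I\,d\mu\Big|\ge c_02^{-jd}.$$

Increase $j_0$ so that $m_j=\lfloor c_02^{jd}\rfloor\ge1$ for $j\ge j_0$.

Any $m_j$ inputs miss the supports of at least $c_02^{jd}$ of these bumps. For a missed bump, (3) gives $\langle S_{m_j},\psi_I\rangle_K=m_j\int R\psi_I\,d\mu$. So, on every trajectory,

$$|S_{m_j}|_j^2\ge\tfrac14c_0^5\,4^{j(d-s)} .$$

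In particular $\sigma>0$. Now use (8), and apply Lemma 5.4(a) to each seminorm with its own length $m_j$:

$$G_p(Q)\ge c\sum_j\mathbb E|S_N|_j^2\ge c\sum_{j\ge j_0,\ m_j\le n}4^{j(d-s)}.$$

For large $n$ the last sum is at least $c\,\Phi(n)$. For bounded $n$ we use $G_p(Q)\ge\sigma^2/6$.

### 6.2. The upper bound for $s\ne d$

Fix a bounded linear extension operator from $H^s(X)$ to the $2$-periodic Sobolev space of order $s$. It represents each $h\in\mathcal H_K$ on $X$ as

$$h(x)=\sum_{k\in\mathbb Z^d}\hat h(k)e^{\mathrm i\pi k\cdot x},\qquad\sum_k(1+|k|)^{2s}|\hat h(k)|^2\le C\|h\|_K^2 .$$

Put $V_0=\{0\}$. For $i\ge1$, let $V_i$ be the orthogonal complement in $\mathcal H_K$ of $\{h:\hat h(k)=0\text{ for }|k|<2^i\}$. These spaces are nested, and $\dim V_i\le C2^{id}$.

Apply the Cauchy–Schwarz inequality to the series for $h(x)$ and $h(x)-h(x')$, where $h\perp V_i$ has norm one. For $0<\tau<\min\{1,s-d/2\}$, this gives

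$$\operatorname{dist}(K_x,V_i)\le C2^{i(d/2-s)},\qquad\operatorname{dist}(K_x-K_{x'},V_i)\le C2^{i(d/2-s)}\big(2^i|x-x'|\big)^\tau.\tag{9}$$

The vector $\xi(z)$ is a bounded multiple of $K_x$, centred under $\rho$. Hence $\operatorname{dist}(\xi(z),V_i)\le C2^{i(d/2-s)}$. Use the chain $V_0\subseteq\dots\subseteq V_L$, with $2^{Ld}\asymp n$, in Proposition 5.7:

$$\Delta_n\le C\Big(\sum_{i<L}2^{i(d-s)}\Big)^2+Cn^{2-2s/d}.$$

This is at most $C\Phi(n)$ if $s\ne d$, and at most $C\log^2(2n)$ if $s=d$. Only the sharp upper bound for $s=d$ remains, and it is proved in Section 7.

### 6.3. Proofs of the remarks

For Remark 1, note that $\mathbb E\|S_m\|^2\le m^2\sigma^2$, with equality when $Q(z,\cdot)=\delta_z$. Thus $\sup_QG_p(Q)=\sigma^2(2-p)/p^2$, and Theorem 5.3 applies.

For Remark 2, the compact set $\xi(Z)$ lies within any given $\omega>0$ of some finite-dimensional space $U$. Then $B_n(\xi(Z))\le C\dim U+n\omega^2$, so $\Delta_n=o(n)$. Section 6.2 uses only the embedding in $H^s$, and therefore gives $\sigma^2\le\Delta_n\le C$ when $s>d$.

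For Remark 3, choose $Q$ so that $G_b(Q)$ is within a factor two of its infimum. If $t^{-\theta}\le b$, then $b\le p\le2b$, and $G_p(Q)\le(p/b)G_b(Q)\le2G_b(Q)$.

## 7. The critical smoothness $s=d$

**Proposition 7.1.** *If $s=d$ and Assumption 4.2 holds, then $\Delta_n\le C\log(2n)$.*

*Proof.* Choose $\tau\in(0,1/2)$ such that $h_0$ is $\tau$-Hölder. By (9) with $i=0$, so is $g=h_0-f_{\lambda,\mu}$. The variable $\varepsilon=y-h_0(x)$ is bounded, and

$$\xi(z)=\lambda f_{\lambda,\mu}-(g(x)+\varepsilon)K_x .$$

Put $J=\lceil(\log_2n)/(2\tau)\rceil$. Let $\tilde\varepsilon=\varepsilon$ if $\varepsilon$ takes finitely many values, and $\tilde\varepsilon=\lfloor2^J\varepsilon\rfloor$ otherwise. For $0\le j\le J$, let $\mathcal F_j$ be generated by $\tilde\varepsilon$ and the cube of $\mathcal D_j$ containing $x$. We show that each increment in Proposition 5.7 has bounded cost.

First, the values of $\zeta_j$ span a space of dimension at most $C2^{jd}$. If $\varepsilon$ takes finitely many values, this follows by counting atoms. If $\varepsilon$ is independent of $x$, then on the cube $I$

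$$\zeta_j=\lambda f_{\lambda,\mu}-\mathbb E[g(x)K_x\mid x\in I]-\mathbb E[\varepsilon\mid\tilde\varepsilon]\,\mathbb E[K_x\mid x\in I],$$

so each cube contributes at most two dimensions. In both cases $\dim\operatorname{span}E_j\le C2^{jd}$.

Second, let $z,z'$ lie in the same atom of $\mathcal F_j$. Then $|x-x'|\le\sqrt d\,2^{-j}$ and $|\varepsilon-\varepsilon'|\le2^{-j}$. By (9), for all $i\ge0$,

$$\operatorname{dist}(\xi(z)-\xi(z'),V_i)\le C2^{-id/2}\,2^{-\tau(j-i)}.\tag{10}$$

For $j\ge1$, each element of $E_j$ is an average of such differences within one atom of $\mathcal F_{j-1}$. It therefore satisfies the bound (10), with a larger constant. For $i=j=0$ the same bound holds because $\xi$ is bounded.

Now use the chain $V_0\subseteq\dots\subseteq V_j\subseteq V_j+\operatorname{span}E_j$, whose last member contains $E_j$. We obtain

$$B_n(E_j)\le C\Big(\sum_{i\le j}2^{-id/2}\,2^{-\tau(j-i)}\,2^{id/2}\Big)^2\le C .$$

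Finally, (10) with $i=0$ gives $n\|\xi-\zeta_J\|_2^2\le Cn2^{-2\tau J}\le C$. Proposition 5.7 yields $\Delta_n\le C(J+1)\le C\log(2n)$. ∎

This completes the proof of Theorem 4.3.

## 8. Example

### 8.1. An explicit copula-based Markov chain

Let $a=(\sqrt5-1)/2$, and let $C_a$ be the copula of $(U,\,U+a\bmod1)$ with $U$ uniform on $[0,1]$. It is a shuffle of Min with two strips. Define

$$C^{(b)}(u,v)=b\,uv+(1-b)\,C_a(u,v).$$

The chain generated by $C^{(b)}$ rotates by $a$ with probability $1-b$. Otherwise it restarts from a uniform point.

### 8.2. Application to learning

**Proposition 8.1.** *Let $\mathcal H_K$ be $H^s([0,1])$, $1/2<s\le1$, with an equivalent norm. Let $(x_t)$ be generated by $C^{(b)}$ with uniform marginals, and let $y_t=f(x_t)$ with $0\ne f\in\mathcal H_K$. Then, for all $t\ge t_0$ and $b\in[0,1]$,*

$$\mathbb E\|f_t-f_{\lambda,\mu}\|_K^2\asymp\mathcal E(t,b)\asymp t^{-\theta}\,\Psi(b+t^{-\theta}).$$

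*Proof.* Only the upper bound needs proof. Let $Q$ be the rotation by $a$. Along it, (3) gives

$$\|S_m\|_K=\sup_{\|h\|_K\le1}\Big|\sum_{i\le m}(Rh)(x_i)-m\int_0^1Rh\,dx\Big|.$$

Since $H^s$ is an algebra, $g=Rh$ has bounded $H^s$ norm. Write $g(x)=g_0(x)+(g(1)-g(0))x$. Then $g_0(0)=g_0(1)$, so $g_0$ has bounded norm in the $1$-periodic Sobolev space of order $s$.

Apply Cauchy–Schwarz to the Fourier series of $g_0$. For the linear term, apply Parseval's identity in the uniform starting point, and use $s\le1$. With $\langle\!\langle\cdot\rangle\!\rangle$ denoting distance to the nearest integer, we get

$$\mathbb E\|S_m\|_K^2\le C\sum_{k\ge1}k^{-2s}\min\{m,\langle\!\langle ka\rangle\!\rangle^{-1}\}^2 .$$

The golden ratio satisfies $\langle\!\langle ka\rangle\!\rangle\ge1/(3k)$. Hence the points $ka$ with $2^j\le k<2^{j+1}$ are at distance at least $2^{-j}/6$ from each other and from $0$, modulo one. The sum of the squared minima over this block is at most

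$$2\sum_{l\ge1}\min\{m,6\cdot2^j/l\}^2\le C\min\{4^j,m2^j\}.$$

Summing over $j$ with weights $2^{-2js}$ gives $\mathbb E\|S_m\|_K^2\le C\Phi(m)$. The function $\Phi$ is concave, so $G_p(Q)\le C\Phi(1/p)$ by Jensen's inequality. Theorem 5.3 concludes the proof. ∎

For example, the Laplace kernel $e^{-|x-x'|}$ has $s=1$. For small $b>0$ and large $t$, the copula $C^{(b)}$ gives a mean square error of order $b\log(1/b)\,t^{-\theta}$, while the bound of [19] is of order $b^{-1}t^{-\theta}$. No copula with density at least $b$ improves on $C^{(b)}$ by more than a constant factor.

## 9. Conclusion

A lower bound $b$ on the copula density limits the benefit of dependence as well as its harm. The chain restarts at rate $b$, and the algorithm forgets at a rate of order $t^{-\theta}$. Gradient noise can therefore cancel only over about $1/(b+t^{-\theta})$ consecutive samples. Theorem 4.1 makes this precise for every kernel, and Theorem 4.3 gives the resulting orders for Sobolev kernels.

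The results concern fixed $\lambda$ and $\theta<1$. For $s=d$ and labels outside Assumption 4.2, our upper and lower bounds differ by one logarithm, and we have not closed that gap.
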